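\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cX}{\mathcal X}\newcommand{\cY}{\mathcal Y}
\newcommand{\cA}{\mathcal A}\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}\newcommand{\cC}{\mathcal C}
\newcommand{\cU}{\mathcal U}\newcommand{\E}{\mathbb E}
\newcommand{\sA}{\mathsf A}\newcommand{\sO}{\mathsf O}
\newcommand{\sM}{\mathsf M}\newcommand{\halt}{\mathtt{halt}}
\newcommand{\dN}{d_{\mathrm N}}\newcommand{\dDS}{d_{\mathrm{DS}}}
\DeclareMathOperator{\Roll}{Roll}
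\DeclareMathOperator{\DSdim}{DSdim}
\DeclareMathOperator{\Ndim}{Ndim}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\miss}{miss}
\DeclareMathOperator{\pen}{pen}

\title{The Optimal Sample Complexity of Learning\\ Chain-of-Thought at Every Noise Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the optimal rate of exact-trace autoregressive learning without
assuming realizability. Let the next-action class have Natarajan dimension
$\dN$ and Daniely--Shalev-Shwartz dimension $\dDS$, and let $L^*$ be the error
of its best rollout. From $n$ examples, a deterministic learner achieves, with
probability $1-\delta$, error at most
\[
 L^*+O\!\left(\sqrt{\frac{L^*(\dN+\log(1/\delta))}{n}}
 +\frac{\dDS+\log(1/\delta)}{n}\right).
\]
The alphabet, trace lengths and stopping rule are arbitrary, and rollouts need
not halt. The case $L^*=0$ is the realizable theorem of Z.~Li. The bound is
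optimal up to a universal constant. It is new even for traces of length one,
where it removes all logarithmic factors from the sample complexity of
agnostic multiclass learning.

The proof chains one-sided covers whose logarithmic size depends on $\dN$ and
not on $\dDS$. We also answer negatively Li's question on sequence lifts that
output a single local rule: this can be impossible at DS dimension one.
\end{abstract}

\section{Introduction}\label{sec:intro}

An autoregressive model produces a reasoning trace by applying one next-action
rule repeatedly. When the demonstrations are generated by a rule in the
learner's class, Z.~Li \cite{Li} showed that predicting the whole trace costs
no more samples, up to a constant, than predicting one action. Demonstrations
need not be so clean. They may contain slips, or come from a generator outside
the class. We ask what exact-trace learning costs in that case.

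\paragraph{Problem formulation.}
States lie in $\cX=\cE\times\cA^*$, the next-action class is
$\cH\subseteq\cA^\cX$, and $\Roll_\halt(h)(x)$ is the string that $h$ emits
from $x$ before the stopping rule $\halt$ fires. Examples come from an
arbitrary distribution $P$ on $\cX\times\cA^*$. A predictor
$g:\cX\to\cA^*$ has error $\err(g)=P(g(x)\ne y)$, and the benchmark is
\[
 L^*=\inf_{h\in\cH}\err(\Roll_\halt(h)).
\]
A rollout that never halts counts as wrong.

\paragraph{Existing routes and the agnostic question.}
The realizable model is due to Joshi et al.\ \cite{Joshi}, whose bound is
logarithmic in the trace length. Hanneke, Mehalel and Moran \cite{HMM} removed
the length, and Li \cite{Li} obtained the optimal sample complexity
$O((\dDS+\log(1/\delta))/\varepsilon)$. Altabaa, Lafferty and Montasser
\cite{ALM} later gave an oracle-efficient learner, also realizable, with the
larger graph dimension in place of $\dDS$.

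Without realizability, one can apply multiclass theory to the rollout class.
Cohen et al.\ \cite{Cohen} found that two dimensions govern agnostic multiclass
learning. With Pabbaraju's density theorem \cite{Pab}, their bound is
$\widetilde O(\dDS/\varepsilon+\dN/\varepsilon^2)$. The closest result to ours
is by X.~Li, Han, Jiang and Gao \cite{LHJG}. For finite label sets they obtain
the right dependence on $L^*$, with $\dN\log^3n$ and $\dDS\log^2n$ in place of
the dimensions. Sharp bounds are known for two labels. Mathiasen, Qian and
Zhivotovskiy \cite{MQZ} handle every $L^*$ using the geometry of the Boolean
cube, and Zou \cite{Zou} obtains the worst-case rate for partial classes. These
results do not cover traces, which have many possible values even over a binary
alphabet. Table~\ref{tab:rates} compares the bounds.

\begin{center}
\fbox{\parbox{0.9\linewidth}{\textbf{Question.} Does the sharp realizable rate
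for exact-trace learning extend to every noise level, with no loss in the trace
length, the alphabet size or logarithmic factors?}}
\end{center}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}lll@{}}
\toprule
Source & Setting & Excess error\\
\midrule
Z.~Li \cite{Li} & halting rollouts, realizable & $O(\dDS/n)$\\
Cohen et al.\ \cite{Cohen}, Pabbaraju \cite{Pab} & multiclass
 & $\widetilde O(\sqrt{\dN/n}+\dDS/n)$\\
X.~Li et al.\ \cite{LHJG} & finitely many labels
 & $\widetilde O(\sqrt{L^*\dN/n}+\dDS/n)$\\
Mathiasen et al.\ \cite{MQZ} & two labels & $O(\sqrt{L^*d/n}+d/n)$\\
Zou \cite{Zou} & two labels, partial classes & $O(\sqrt{d/n})$\\
\textbf{This paper} & all of the above, any rollouts
 & $O(\sqrt{L^*\dN/n}+\dDS/n)$\\
\bottomrule
\end{tabular}
\caption{Rates at constant confidence. For two labels, $d=\dN=\dDS$ is the VC
dimension.}\label{tab:rates}
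\end{table}

\paragraph{Main result.}
The answer is yes.

\begin{theorem}[Agnostic exact-trace bound]\label{thm:main}
There is a universal constant $C$ with the following property. Let
$\cH\subseteq\cA^\cX$ be nonempty with $\DSdim(\cH)<\infty$, and let $\halt$ be
any stopping rule. For all $n\ge1$ and $\delta\in(0,1/2]$ there is a
deterministic learner whose output $\widehat g$ on $n$ independent examples
from any $P$ satisfies, with probability at least $1-\delta$,
\[
 \err(\widehat g)\le L^*+C\left(
 \sqrt{\frac{L^*(\Ndim(\cH)+\log(1/\delta))}{n}}
 +\frac{\DSdim(\cH)+\log(1/\delta)}{n}\right).
\]
\end{theorem}

The learner does not know $L^*$. For realizable data and halting rollouts, the
statement reduces to \cite[Theorem~1.1]{Li}. For arbitrary data, excess error
$\varepsilon$ is reached with
\begin{equation}\label{eq:sc}
 O\!\left(\frac{\DSdim(\cH)}{\varepsilon}
 +\frac{\Ndim(\cH)+\log(1/\delta)}{\varepsilon^2}\right)
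\end{equation}
examples. Under one-step stopping, both bounds are tight for every class with
$\Ndim(\cH)\ge2$ (Proposition~\ref{prop:lower}). The two dimensions can be
arbitrarily far apart \cite{Brukhim}.

\paragraph{The key estimate.}
A \emph{one-sided cover} of a comparator $h$ is a finite family containing a
predictor that is right almost everywhere that $h$ is right. Suppose we hold a
predictor of error at most $\tau$, and $h$ also has error at most $\tau$. We
learn a one-sided cover of accuracy $\tau/M$ whose logarithmic size, at
constant confidence, is
\[
 O(\dN\log^3M).
\]
This quantity involves neither $n$, nor $1/\tau$, nor $\dDS$. Its logarithms
therefore contribute only a constant when we sum over the scales
$M=2,4,8,\ldots$.

\paragraph{Proof overview.}
As in \cite{Brukhim,Cohen}, we first spend the DS dimension to learn a short
menu of labels at each input. The Natarajan dimension then controls the problem
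inside the menu. Our menu has $O(M^2)$ labels, has more than one label only on
a set of mass $O(M^3\tau)$, and is learned from $O(M\dDS/\tau)$ examples. It is
obtained by averaging a multiplicative-weights procedure over random orders of
the sample. Boosting on the set where the menu is nontrivial then gives the
cover. Finally, a penalized chaining argument selects a predictor from the
covers at all scales. Li's rollout theorem, which we use as a black box,
transfers the resulting multiclass bound to traces.

\paragraph{Why empirical risk minimization is not enough.}
Uniform convergence can fail at finite DS dimension \cite{DSBS,DS}. Even for two
labels, proper learners lose a logarithmic factor when $L^*$ is small
\cite{HLZ}. For these reasons we chain learned covers and not the class itself.

\paragraph{Example: text Chain-of-Thought.}
For a finite vocabulary $\Sigma$, Lemma~\ref{lem:cubes} gives
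$\dDS=O(\dN\log|\Sigma|)$. Thus \eqref{eq:sc} becomes
$O(\dN\log|\Sigma|/\varepsilon+(\dN+\log(1/\delta))/\varepsilon^2)$.
The vocabulary does not appear in the $1/\varepsilon^2$ term. The bound covers
end-of-sequence stopping even if some models in the class loop forever.

\paragraph{Organization.}
Section~\ref{sec:model} gives the model and the standard tools.
Section~\ref{sec:reduction} states the structural results and derives
Theorem~\ref{thm:main} from them. Sections~\ref{sec:menus}--\ref{sec:chain}
prove them. Section~\ref{sec:mil} treats full-label multi-instance learning and
the rule-valued question. The appendices prove the leave-one-out tools and the
lower bound.

\section{Agnostic exact-trace learning and multiclass preliminaries}
\label{sec:model}

Logarithms are natural. The letters $C,c$ denote positive universal constants
that may change from line to line. As usual, all learning maps are assumed
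measurable; this is automatic for countable instance and label spaces.

\subsection{Rollouts as partial multiclass classes}

Following \cite{AHHM}, we allow a class $\cF$ to consist of partial functions
from $\cX$ to $\cY$. An undefined value differs from every label. Predictors
output by a learner are total. For $\mathbf x\in\cX^m$, let
$\cF|_{\mathbf x}\subseteq\cY^m$ be the set of fully defined patterns of $\cF$
on $\mathbf x$.

\begin{definition}[DS and Natarajan dimensions]
A finite nonempty $Q\subseteq\cY^m$ is an \emph{$m$-pseudo-cube} if, for all
$y\in Q$ and $i\in[m]$, some $y'\in Q$ differs from $y$ exactly at coordinate
$i$. The dimension $\DSdim(\cF)$ is the supremum of those $m$ for which some
$\cF|_{\mathbf x}$, $\mathbf x\in\cX^m$, contains an $m$-pseudo-cube. The
dimension $\Ndim(\cF)$ is defined in the same way using products of $m$
two-element sets. An empty supremum is $0$. Clearly $\Ndim\le\DSdim$.
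\end{definition}

\begin{definition}[Rollout class]
Let $\cX=\cE\times\cA^*$, and write $(e,w)\cdot y=(e,wy)$. Fix
$\halt:\cX\times\cA^*\to\{0,1\}$. Given $h:\cX\to\cA$ and $x\in\cX$, start from
the empty string $y$, and append $h(x\cdot y)$ to $y$ as long as
$\halt(x,y)=0$. The final string is $\Roll_\halt(h)(x)$, which is undefined if
the loop never ends. Put $\Roll_\halt(\cH)=\{\Roll_\halt(h):h\in\cH\}$.
\end{definition}

\begin{theorem}[{\cite[Corollary~3.4 and Theorem~3.5]{Li}}]\label{thm:li}
If every rollout of every $h\in\cH$ halts, then
$\DSdim(\Roll_\halt(\cH))\le2\DSdim(\cH)$.
\end{theorem}

\begin{proposition}[Dimensions under rollout]\label{prop:roll}
For all $\cH$ and $\halt$,
\[
 \DSdim(\Roll_\halt(\cH))\le2\DSdim(\cH),\qquad
 \Ndim(\Roll_\halt(\cH))\le\Ndim(\cH).
\]
\end{proposition}

\begin{proof}
A pseudo-cube involves finitely many finite traces. Modify $\halt$ so that it
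also fires at a length exceeding all of them. Now every rollout halts and the
pseudo-cube is still realized, so Theorem~\ref{thm:li} applies.

Next, suppose the rollout class realizes $\prod_i\{y_i,y_i'\}$ on
$x_1,\ldots,x_m$, with $y_i\ne y_i'$. Neither of $y_i,y_i'$ is a prefix of the
other, since the stopping rule would fire at the shorter one. So they continue
their longest common prefix $w_i$ with distinct actions $a_i,a_i'$. The same
hypotheses realize $\prod_i\{a_i,a_i'\}$ on the states $x_i\cdot w_i$.
\end{proof}

\subsection{Leave-one-out rules and learning black boxes}

Fix a default label $y_0$. A \emph{sample} is a finite sequence $S$ of examples
$z_i=(x_i,y_i)$. We write $S_t$ for its first $t$ entries, $S_{-i}$ for $S$
without entry $i$, and $ST$ for concatenation. A \emph{menu} $\mu$ assigns a
finite set $\mu(x)\subseteq\cY$ to each $x$. Predictors are menus of size one.
A \emph{rule} $\sA$ is a deterministic map from samples to menus that ignores
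the order of the sample. It is a \emph{prediction rule} if it always returns a
predictor. For $G\subseteq\cX\times\cY$, define
\[
 \Lambda_G(\sA,S)=|\{i:z_i\in G,\ y_i\notin\sA(S_{-i})(x_i)\}|,
\]
omitting $G$ when it is the whole space. If $S$ is an exchangeable random
sample of length $s+1$ with $\Lambda(\sA,S)\le K$ always, then by symmetry
\begin{equation}\label{eq:weak}
 \Pr[y_{s+1}\notin\sA(S_s)(x_{s+1})]\le K/(s+1).
\end{equation}

A family $\cC$ of samples is \emph{hereditary} if it is closed under permuting
and deleting entries. Put
$\cC|_{\mathbf x}=\{y\in\cY^m:((x_i,y_i))_{i\le m}\in\cC\}$ for
$\mathbf x\in\cX^m$. Let $\dim\cC$ be the supremum of those $m$ for which some
$\cC|_{\mathbf x}$ contains an $m$-pseudo-cube.

\begin{theorem}[One-inclusion bound {\cite{DS,Pab}};
see {\cite[Theorem~2.10 and Corollary~3.4]{Li}}]\label{thm:oig}
Let $V\subseteq\cY^m$, viewed as a class on $[m]$, have DS dimension at most
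the integer $d$. There is a possibly randomized way to guess $y_i$ from $i$ and
$(y_j)_{j\ne i}$ such that, for every $y\in V$, the expected number of wrongly
guessed coordinates is at most $d$.
\end{theorem}

\begin{corollary}\label{cor:oig}
For every hereditary $\cC$ of finite dimension there is a prediction rule
$\sO_\cC$ with $\Lambda(\sO_\cC,S)\le2\dim\cC$ for all $S\in\cC$.
\end{corollary}

For $S$ of length $2m$, the \emph{suffix vote} $\overline\sA(S)(x)$ consists of
the labels that lie in $\sA(S_t)(x)$ for more than half of
$t\in\{m,\ldots,2m-1\}$. For a prediction rule there is at most one such label,
and we predict $y_0$ if there is none.

\begin{lemma}[Suffix voting, after \cite{ACSZ}]\label{lem:suffix}
Fix $\sA$, $G$ and $v>0$, and let $S\sim P^{2m}$. With probability at least
$1-2e^{-v}$,
\[
 P\bigl((x,y)\in G,\ y\notin\overline\sA(S)(x)\bigr)
 \le\frac8m\Bigl(\max_{m<t\le2m}\Lambda_G(\sA,S_t)+v\Bigr).
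\]
\end{lemma}

Appendix~\ref{app:tools} proves Corollary~\ref{cor:oig} and
Lemma~\ref{lem:suffix} in these forms. The next lemma is also standard.

\begin{lemma}\label{lem:cubes}
An $m$-pseudo-cube $Q$ has at least $2^m$ elements. If each coordinate takes at
most $q\ge2$ values and $\Ndim(Q)\le N$ for an integer $N\ge1$, then
$m\le CN\log q$.
\end{lemma}

\begin{proof}
The first coordinate takes at least two values, and each slice is an
$(m-1)$-pseudo-cube. Induction gives $|Q|\ge2^m$. The Haussler--Long bound
\cite{HL} states that $|Q|\le\sum_{j\le N}\binom mj\binom q2^j$. For $m\ge N$
it follows that $2^{m/N}\le e(m/N)q^2$, so $m/N\le C\log q$.
\end{proof}

We use the following Chernoff bounds. If $X$ is binomial with mean $a$, each of
\begin{equation}\label{eq:chernoff}
 X\le2a+v,\qquad a\le2(X+v)
\end{equation}
holds with probability at least $1-e^{-v}$. If $\xi_1,\ldots,\xi_n$ are iid in
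$\{-1,0,1\}$ and $0<\eta\le1$, then with probability at least $1-2e^{-v}$,
\begin{equation}\label{eq:bernstein}
 \Bigl|\frac1n\sum_i\xi_i-\E\xi_1\Bigr|\le\eta\,\E\xi_1^2+\frac v{\eta n}.
\end{equation}
They follow from Markov's inequality, using
$\E e^{\pm X}\le\exp((e^{\pm1}-1)a)$ and $e^t\le1+t+t^2$ for $|t|\le1$.

\section{One-sided covers and the main reduction}\label{sec:reduction}

Through Section~\ref{sec:chain}, $\cF$ is a nonempty class of partial functions
with $\dN=\Ndim(\cF)$ and $\dDS=\DSdim(\cF)<\infty$. All procedures are
deterministic and know $\cF$. They know neither $P$ nor the comparator $h$.

\subsection{One-sided covers}

\begin{definition}[Missed mass and one-sided covers]
For a partial function $h$ and a menu or predictor $\mu$, put
\[
 \miss_h(\mu)=P\bigl(h(x)=y,\ y\notin\mu(x)\bigr).
\]
A finite family $\cG$ of predictors is a \emph{one-sided $\varepsilon$-cover}
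of $h$ if $\miss_h(g)\le\varepsilon$ for some $g\in\cG$.
\end{definition}

Cohen et al.\ \cite{Cohen} use such a cover at a single scale, with a size
governed by the DS dimension. We need three results: a pilot predictor that
fixes the coarsest scale, small covers at finer scales, and a way to select
from them.

\begin{proposition}[Pilot predictor]\label{prop:pilot}
Let $u\ge1$ and $n\ge D=\dDS+u$ be integers. From $3n$ examples one can compute
a predictor $f$ and a number $\tau\in[D/n,1]$ such that, for each $h\in\cF$,
with probability at least $1-5e^{-u}$,
\[
 \err(f)\le\tau\le C(\err(h)+D/n).
\]
\end{proposition}

\begin{theorem}[Small one-sided covers]\label{thm:cover}
Let a predictor $f$, a number $\tau\in(0,1]$ and integers $M\ge2$, $v\ge1$ be
given. From at most
\[
 C\,\frac{M(\dDS+v)+M^2(\dN+v)}{\tau}
\]
examples one can compute a nonempty family $\cG$ that always satisfies
\[
 \log|\cG|\le C(\dN+v)\log^3M.
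\]
If $h\in\cF$ and $\err(f),\err(h)\le\tau$, then with probability at least
$1-9e^{-v}$ the family $\cG$ is a one-sided $(C_*\tau/M)$-cover of $h$. Here
$C_*\ge1$ is universal.
\end{theorem}

\begin{theorem}[One-sided chaining]\label{thm:chain}
Let $\cG_0=\{f\},\cG_1,\ldots,\cG_J$ be finite nonempty families of predictors,
let $\varepsilon_0\ge\cdots\ge\varepsilon_J>0$, and let $u\ge1$. Put
$H_j=\log(|\cG_{j-1}||\cG_j|)+j+u$. From $n$ examples one can select a
predictor $\widehat g$ such that, with probability at least $1-4e^{-u}$, both
of the following hold.
\begin{enumerate}
\item[(i)] $\err(\widehat g)\le\err(f)$.
\item[(ii)] If every $\cG_j$ is a one-sided $\varepsilon_j$-cover of $h$, then
\[
 \err(\widehat g)\le\err(h)+\varepsilon_J+
 \sum_{j=1}^J\left(42\sqrt{\frac{\varepsilon_{j-1}H_j}{n}}
 +80\frac{H_j}{n}\right).
\]
\end{enumerate}
\end{theorem}

These are proved in Sections~\ref{sec:corrupt}, \ref{sec:cover} and
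\ref{sec:chain}, respectively.

\subsection{From one-sided covers to the main theorem}

\begin{theorem}[Agnostic multiclass bound]\label{thm:multi}
For all $n\ge1$ and $\delta\in(0,1/2]$, there is a deterministic learner using
$n$ examples such that, for every $P$, with probability at least $1-\delta$,
\[
 \err(\widehat g)\le L^*+C\left(\sqrt{\frac{L^*(\dN+\log(1/\delta))}n}
 +\frac{\dDS+\log(1/\delta)}n\right),
 \qquad L^*=\inf_{h\in\cF}\err(h).
\]
\end{theorem}

\begin{proof}
Put $u=\lceil\log(45/\delta)\rceil$, $N=\dN+u$ and $D=\dDS+u$. It suffices to
give, for each $n\ge D$, a learner that uses at most $C'n$ examples, with $C'$
universal. Rescaling $n$ then proves the theorem, because the bound is trivial
for samples of size $O(D)$. Fix $h\in\cF$ with $\err(h)\le L^*+1/n$. Every step
below uses fresh examples.

\emph{The learner.} Compute $f$ and $\tau$ by Proposition~\ref{prop:pilot}. Let
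$J$ be the largest integer with
\begin{equation}\label{eq:J}
 2^J\le\min\bigl\{n\tau/D,\ \sqrt{n\tau/N}\bigr\}.
\end{equation}
Since $n\tau\ge D\ge N$, we have $J\ge0$. For $1\le j\le J$, compute $\cG_j$ by
Theorem~\ref{thm:cover} with
\[
 M=2^j,\qquad v=v_j=u+\min\{j,J-j\}.
\]
Select $\widehat g$ by Theorem~\ref{thm:chain}, with $\cG_0=\{f\}$ and
$\varepsilon_j=C_*\tau2^{-j}$.

\emph{Sample size.} We have $\dDS+v_j\le(1+J-j)D$ and $\dN+v_j\le(1+J-j)N$. By
\eqref{eq:J}, the number of examples used for the covers is at most
\[
 \frac C\tau\sum_{j=1}^J(1+J-j)(2^jD+4^jN)
 \le\frac C\tau(2^JD+4^JN)\le Cn.
\]

\emph{Error.} Since $\sum_je^{-v_j}\le4e^{-u}$, the total failure probability
is at most $(5+36+4)e^{-u}\le\delta$. Suppose no step fails. If
$\err(h)>\tau$, then Theorem~\ref{thm:chain}(i) gives
$\err(\widehat g)\le\err(f)<\err(h)$, and we are done.

Otherwise each $\cG_j$ is a one-sided $\varepsilon_j$-cover of $h$. For $j=0$
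this holds because $\miss_h(f)\le\err(f)\le\tau$. Also $\dN+v_j\le(1+j)N$, so
$H_j\le CNj^4$. The terms in Theorem~\ref{thm:chain}(ii) therefore satisfy
\begin{align*}
 \sum_{j=1}^J\sqrt{\frac{\varepsilon_{j-1}H_j}n}
 &\le C\sqrt{\frac{\tau N}n}\sum_{j\ge1}j^22^{-j/2}
 \le C\sqrt{\frac{\tau N}n},\\
 \sum_{j=1}^J\frac{H_j}n&\le\frac{CN2^J}n\le C\sqrt{\frac{\tau N}n},\\
 \varepsilon_J&\le2C_*\max\Bigl\{\frac Dn,\sqrt{\frac{\tau N}n}\Bigr\}.
\end{align*}
The last line uses the maximality of $J$. Finally, $\tau\le C(L^*+D/n)$ and
$N\le D$ give $\sqrt{\tau N/n}\le C(\sqrt{L^*N/n}+D/n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:multi} to $\cF=\Roll_\halt(\cH)$, and bound its
dimensions by Proposition~\ref{prop:roll}.
\end{proof}

\begin{proposition}[Optimality]\label{prop:lower}
Suppose $\dN\ge2$. Let $n\ge1$, $\alpha\in[0,1]$ and $0<\delta\le1/20$. For
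every learner for $\cF$ there is a distribution with $L^*\le\alpha$ under
which, with probability at least $\delta$,
\[
 \err(\widehat g)-L^*\ge c\min\left\{1,\
 \sqrt{\frac{\alpha(\dN+\log(1/\delta))}n}+\frac{\dDS+\log(1/\delta)}n\right\}.
\]
\end{proposition}

One-step stopping identifies $\Roll_\halt(\cH)$ with $\cH$, so this matches
Theorem~\ref{thm:main}. The lower bound uses known constructions
\cite{DL,DS,LHJG}. Appendix~\ref{app:lower} records the proof.

\section{Sparse menus from the DS dimension}\label{sec:menus}

This section proves Proposition~\ref{prop:pilot} and the following theorem.

\begin{theorem}[Sparse menus]\label{thm:menu}
Let $f,\tau,M,v$ be as in Theorem~\ref{thm:cover}. From at most
$CM(\dDS+v)/\tau$ examples one can compute a menu $\mu$ that always satisfies
$f(x)\in\mu(x)$ and $|\mu(x)|\le650M^2$ for all $x$. If $h\in\cF$ and
$\err(f),\err(h)\le\tau$, then with probability at least $1-6e^{-v}$,
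\[
 \miss_h(\mu)\le C_1\tau/M,\qquad P(|\mu(x)|>1)\le C_1M^3\tau,
\]
where $C_1$ is universal.
\end{theorem}

\subsection{One-inclusion prediction under corruption}\label{sec:corrupt}

Let $k(S)$ be the least number of errors that a member of $\cF$ makes on $S$.
The next lemma is a multiclass analogue of a bound of Long \cite{Long}.

\begin{lemma}\label{lem:robust}
There is a prediction rule $\sO$ such that
$\Lambda(\sO,S)\le C_0(\dDS+1+k(S))$ for every sample $S$, with $C_0=3240$.
\end{lemma}

\begin{proof}
Put $d=\dDS+1$. The families $\cC_k=\{S:k(S)\le k\}$ are hereditary, and
$\dim\cC_0=\dDS$. We claim that
\begin{equation}\label{eq:dimk}
 \dim\cC_k<20(40d+k).
\end{equation}
Suppose instead that $Q\subseteq\cC_k|_{\mathbf x}$ is an $m$-pseudo-cube with
$m\ge20(40d+k)$.

Fix $y\in Q$. Some set $I$ of at least $m-k$ coordinates carries a sample in
$\cC_0$. There is $A\subseteq I$ with $|A|\le40d$ such that $\sO_{\cC_0}$,
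trained on the examples indexed by $A$, errs on at most $m/20$ coordinates of
$I\setminus A$. Indeed, take $A=I$ if $|I|\le40d$, and otherwise apply
\eqref{eq:weak} to a random subset of size $40d$. Let $E$ consist of $A$ and
all coordinates at which this predictor differs from $y$. Then
\[
 |E|\le40d+k+m/20\le m/10,
\]
and $y$ is determined by $A$, $E$ and $y|_E$.

There are at most $2^{0.47m}$ sets $E$ of size at most $m/10$, by the entropy
bound for binomial sums. So there are at most $2^{0.57m}$ pairs $(A,E)$. Each
nonempty fiber of $Q\to Q|_E$ is a pseudo-cube on the other $m-|E|$
coordinates. By Lemma~\ref{lem:cubes}, the projection $Q|_E$ has at most
$2^{-0.9m}|Q|$ elements. Hence $|Q|\le2^{-0.33m}|Q|$, a contradiction. This
proves \eqref{eq:dimk}.

Define $\sO(S)=\sO_{\cC_{k(S)+1}}(S)$. If $k(S)=k$, then
$k(S_{-i})+1\in\{k,k+1\}$, and $S$ lies in both $\cC_k$ and $\cC_{k+1}$. Thus
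\[
 \Lambda(\sO,S)\le2\dim\cC_k+2\dim\cC_{k+1}\le40(80d+2k+1)\le C_0(d+k).
 \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pilot}]
Let $f=\overline\sO(S)$ for $S\sim P^{2n}$. By \eqref{eq:chernoff}, $h$ makes
at most $4n\err(h)+u$ errors on $S$, and this bounds every $k(S_t)$.
Lemmas~\ref{lem:suffix} and \ref{lem:robust} give
$\err(f)\le C(\err(h)+D/n)$. Let $X$ count the errors of $f$ on $n$ fresh
examples, and put $\tau=\min\{1,2(X+D)/n\}$. By \eqref{eq:chernoff},
$\err(f)\le\tau\le4\err(f)+4D/n$. The failure probabilities add up to
$5e^{-u}$.
\end{proof}

\subsection{Experts with a shared background sample}

For the rest of this section, fix $f,\tau,M,v$ and $h$ as in
Theorem~\ref{thm:menu}. Put $G=\{(x,y):h(x)=y\}$ and
\[
 D=\dDS+v,\qquad b=\lceil D/\tau\rceil,\qquad s=80C_0D,\qquad\lambda=9M.
\]
Draw a \emph{background sample} $B\sim P^{2b}$. Call $B$ \emph{good} if $h$
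makes at most $9D$ errors on it. Since $2b\tau\le4D$, inequality
\eqref{eq:chernoff} shows that $B$ is good with probability at least
$1-e^{-v}$.

For a sample $A$, define the \emph{expert} $g_A$ to be the suffix vote, on $B$,
of the prediction rule $S\mapsto\sO(AS)$. For fixed $B$, the map
$A\mapsto g_A$ is a prediction rule. The background has few enough errors that
an expert can still learn from $A$. It is also large enough that the expert has
small error whatever $A$ contains.

\begin{lemma}\label{lem:experts}
\leavevmode
\begin{enumerate}
\item[(i)] If $B$ is good, then $\Lambda(A\mapsto g_A,\,T)\le s/4$ for every
sample $T$ with entries in $G$.
\item[(ii)] For each fixed $A$ of length $s$ and each $w>0$,
\[
 \Pr\bigl[B\text{ is good and }\err(g_A)>C(D+w)/b\bigr]\le2e^{-w}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), $k(TB_t)\le9D$, so $\Lambda(\sO,TB_t)\le10C_0D$ for every $t$. If
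$g_{T_{-i}}$ errs on the $i$th example of $T$, then so does $\sO(T_{-i}B_t)$ for
at least half of $t\in\{b,\ldots,2b-1\}$. Averaging over $t$ bounds the number
of such $i$ by $20C_0D=s/4$.

For (ii), if $B$ is good then $k(AB_t)\le s+9D$. Hence
$\Lambda(S\mapsto\sO(AS),\,B_t)\le\Lambda(\sO,AB_t)\le CD$ for every $t$. Apply
Lemma~\ref{lem:suffix}.
\end{proof}

\subsection{From experts to a leave-one-out menu}

The following online procedure reads a sample in order. Multiplicative weights
were used to build menus in \cite{Cohen}, and our update is a promotion step as
in Winnow \cite{Littlestone}. The procedure keeps a weight $w_A$ for each
$s$-element set $A$ of positions already read at which $f$ errs. We identify
$A$ with the sample at those positions. With $W=1+\sum_Aw_A$, the current menu
at $x$ is
\[
 \{f(x)\}\cup\Bigl\{y:\sum_{A:\,g_A(x)=y}w_A\ge W/\lambda^2\Bigr\}.
\]
On reading $(x,y)$, the procedure does two things.
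\begin{enumerate}
\item If $y$ is not in the current menu at $x$, the example is \emph{missed}.
In that case every existing $A$ with $g_A(x)=y$ is \emph{promoted}: its weight
is multiplied by $\lambda$.
\item If $f(x)\ne y$, the new sets $A$ that contain the present position are
introduced, each with weight $1$.
\end{enumerate}

\begin{lemma}\label{lem:promotions}
If $f$ makes at most $\lambda s$ errors on the input, then no set is promoted
more than $2s$ times.
\end{lemma}

\begin{proof}
Only errors of $f$ can be missed. At a miss, the promoted sets have total
weight below $W/\lambda^2$, so $W$ grows by a factor of at most $1+1/\lambda$.
At most $\binom{\lambda s}s$ sets are introduced. Therefore, at all times,
\[
 W\le\Bigl(1+\binom{\lambda s}s\Bigr)(1+1/\lambda)^{\lambda s}
 \le(e\lambda)^se^s\le\lambda^{2s},
\]
using $\lambda\ge e^2$. A set promoted $j$ times has weight $\lambda^j$.
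\end{proof}

We now remove the dependence on order. Given a sample $S$, choose $j$ uniformly
from $\{0,\ldots,|S|\}$, and run the procedure on the first $j$ entries of a
uniformly random permutation of $S$. Let $\sM(S)(x)$ be the set of labels that
belong to the resulting menu at $x$ with probability at least $1/4$. This is a
deterministic, order-independent rule, and $f(x)\in\sM(S)(x)$.

The point of averaging is that the examples on which $\sM$ fails are determined
before the order is drawn. The bagging analyses in \cite{Montasser,ALM} fix a
worst query in advance in a similar way.

\begin{lemma}\label{lem:loo}
If $B$ is good and $f$ makes at most $\lambda s$ errors on $S$, then
$\Lambda_G(\sM,S)\le6s$.
\end{lemma}

\begin{proof}
Let $I=\{i:z_i\in G,\ y_i\notin\sM(S_{-i})(x_i)\}$, and assume $|I|>s$. Note
that $f$ errs at every position in $I$. Run the online procedure on a uniformly
random permutation of all of $S$.

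The sequence of examples preceding $z_i$ has exactly the distribution used to
define $\sM(S_{-i})$. So each $i\in I$ is missed with probability greater than
$3/4$.

Let $A$ consist of the first $s$ members of $I$ in the random order. It is
introduced before any other member of $I$ is read. Since $I$ is a fixed set,
its members arrive in uniformly random order. By Lemma~\ref{lem:experts}(i) and
\eqref{eq:weak}, $g_A$ errs on at most $|I|/4$ members of $I\setminus A$ in
expectation.

Every member of $I\setminus A$ that is missed, and on which $g_A$ is right,
promotes $A$. Taking expectations and using Lemma~\ref{lem:promotions},
\[
 2s\ge\tfrac34|I|-s-\tfrac14|I|.
\]
Hence $|I|\le6s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:menu}]
Put $m=\lceil MD/\tau\rceil$. Draw $S\sim P^{2m}$ independently of $B$, and
output $\mu=\overline\sM(S)$. This uses $2b+2m\le CMD/\tau$ examples, and
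$f(x)\in\mu(x)$ for all $x$.

\emph{Size.} Let $A$ range over the $s$-element sets of positions of $S$ at
which $f$ errs. Let $\pi_A$ be the mean of the final value of $w_A/W$, over a
uniform $t\in\{m,\ldots,2m-1\}$ and the random run that defines $\sM(S_t)$. A
set that was not introduced has weight $0$. The numbers $\pi_A$ do not depend
on $x$, and $\sum_A\pi_A\le1$. The thresholds $1/2$, $1/4$ and $1/\lambda^2$ in
the construction give
\begin{equation}\label{eq:mixture}
 y\in\mu(x)\setminus\{f(x)\}\quad\Longrightarrow\quad
 \sum_{A:\,g_A(x)=y}\pi_A\ge\frac1{8\lambda^2}.
\end{equation}
Thus $|\mu(x)|\le8\lambda^2+1\le650M^2$, for all samples $B$ and $S$.

\emph{Missed mass.} We have $2m\tau\le4MD$. So, except with probability
$2e^{-v}$, the background is good and $f$ makes at most $9MD\le\lambda s$
errors on $S$. On this event Lemma~\ref{lem:loo} applies to every prefix of
$S$. Apply Lemma~\ref{lem:suffix} conditionally on $B$. Except with a further
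probability $2e^{-v}$,
\[
 \miss_h(\mu)\le8(6s+v)/m\le C\tau/M.
\]

\emph{Sparsity.} Condition on any $S$ on which $f$ makes at most $\lambda s$
errors. There are at most $(e\lambda)^s$ sets $A$, and they do not depend on
$B$. Apply Lemma~\ref{lem:experts}(ii) to each, with $w=v+s\log(e\lambda)$.
Except with a further probability $2e^{-v}$, every such expert has
$\err(g_A)\le C\tau\log\lambda$. Then
\[
 P(g_A(x)\ne f(x))\le\err(g_A)+\err(f)\le C\tau\log\lambda.
\]
By \eqref{eq:mixture} and Markov's inequality,
\[
 P(|\mu(x)|>1)\le8\lambda^2\sum_A\pi_A\,P(g_A(x)\ne f(x))\le CM^3\tau.
 \qedhere
\]
\end{proof}

\section{From sparse menus to small covers}\label{sec:cover}

We now apply boosting and sample compression, as in \cite{DMY,Cohen}, but only
where the menu has more than one label. That region contains few examples, so
naming a training set for a weak learner takes few bits.

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
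Compute $\mu$ by Theorem~\ref{thm:menu}, and condition on it. Put $N=\dN+v$ and
$R=\{x:|\mu(x)|>1\}$. Let $\cC$ be the hereditary family of samples that are
realized by $\cF$ and satisfy $y_i\in\mu(x_i)$ for all $i$.
Lemma~\ref{lem:cubes}, with $q=650M^2$, gives $\dim\cC\le d'$ for an integer
$d'$ with $N\le d'\le CN\log M$. For this proof, set
\[
 s=16d',\qquad T=\lceil18\log M\rceil,\qquad m=\lceil M^2N/\tau\rceil,\qquad
 p_0=2C_1M^3\tau m+v\le CM^5N.
\]

\emph{The family.} Draw $m$ fresh examples, and let $z_1,\ldots,z_p$ be those
with $x\in R$. If $p>p_0$, output $\{f\}$. Otherwise, call a $T$-tuple of
$s$-element multisets from $[p]$ a \emph{description}. Training $\sO_\cC$ on
these multisets gives $T$ predictors. The described predictor equals their
strict majority wherever $x\in R$ and a strict majority exists. Elsewhere it
equals $f$. We also regard $f$ as having the empty description. Let $\cG$
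consist of all described predictors.

The number of descriptions is at most $1+(e(p_0+s)/s)^{sT}$, and
$p_0/s\le CM^5$. So there are at most $e^H$ descriptions, for a fixed $H$ with
$sT\le H\le CN\log^3M$. This proves the bound on $|\cG|$. The bound on the
number of examples follows from the choice of $m$.

For the covering claim, assume the conclusions of Theorem~\ref{thm:menu}. For
$g\in\cG$, let
\[
 E_g=\{(x,y):x\in R,\ h(x)=y\in\mu(x),\ g(x)\ne y\},
\]
and let $X_g$ count the indices $i\le p$ with $z_i\in E_g$. Outside $R$ we have
$\mu(x)=\{g(x)\}$, so
\begin{equation}\label{eq:missg}
 \miss_h(g)\le\miss_h(\mu)+P(E_g).
\end{equation}
We may assume $P(x\in R)>0$. By \eqref{eq:chernoff}, except with probability
$2e^{-v}$,
\begin{equation}\label{eq:p}
 p\le p_0,\qquad mP(x\in R)\le2(p+v).
\end{equation}

\emph{A description with few errors.} Let
$I=\{i\le p:h(x_i)=y_i\in\mu(x_i)\}$. If $I$ is empty, then $X_f=0$. Otherwise,
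every sequence of examples indexed by members of $I$ belongs to $\cC$. By
\eqref{eq:weak}, for every distribution on $I$ there is an $s$-element multiset
whose predictor has error at most $2d'/(s+1)\le1/8$ under that distribution.

Start with unit weights on $I$. In each of $T$ rounds, choose such a multiset
for the normalized weights, and double the weights of the indices where its
predictor errs. The final total weight is at most $(9/8)^Tp$. An index at which
the described predictor $g$ errs has weight at least $2^{T/2}$. Therefore
\[
 X_g\le\Bigl(\frac9{8\sqrt2}\Bigr)^Tp\le0.8^Tp\le M^{-4}p_0\le CMN.
\]

\emph{Generalization.} Given $p\le p_0$, the examples $z_i$ are iid from
$P(\cdot\mid x\in R)$. Fix a description, and condition on the at most $sT$
examples it uses. Its predictor $g$ is then fixed. Each remaining example lies
in $E_g$ independently with probability $q_g=P(E_g\mid x\in R)$. By
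\eqref{eq:chernoff} and a union bound, except with probability $e^{-v}$, all
descriptions satisfy
\[
 pq_g\le2(X_g+H+v)+sT.
\]
For the predictor found above, \eqref{eq:p} now gives
\[
 mP(E_g)\le2(pq_g+v)\le C(MN+N\log^3M)\le CMN.
\]
So $P(E_g)\le C\tau/M$, and \eqref{eq:missg} completes the proof. The total
failure probability is at most $(6+2+1)e^{-v}$.
\end{proof}

\section{Chaining one-sided covers}\label{sec:chain}

Classical chaining \cite{Dudley} requires consecutive approximations to be
close. Two one-sided approximations of $h$ can be far apart, because they are
unconstrained where $h$ is wrong. In that case, however, one of them is better
than $h$. We stop the chain there, and its advantage pays for the last link.

\begin{proof}[Proof of Theorem~\ref{thm:chain}]
Let $\Delta(g,g')$ be the probability that exactly one of $g,g'$ is correct.
This is a pseudometric, and
\begin{equation}\label{eq:identity}
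 \Delta(g,h)=2\miss_h(g)+\err(h)-\err(g).
\end{equation}
Write $\widehat\Delta$ and $\widehat\err$ for the empirical versions. For
$1\le j\le J$ and $(g,g')\in\cG_{j-1}\times\cG_j$, put
\[
 \eta_j=\min\Bigl\{\frac18,\sqrt{\frac{H_j}{n\varepsilon_{j-1}}}\Bigr\},
 \qquad
 \pen_j(g,g')=2\eta_j\widehat\Delta(g,g')+\frac{3H_j}{\eta_jn}.
\]
A \emph{chain} is a sequence $(g_0,\ldots,g_t)$ with $0\le t\le J$ and
$g_j\in\cG_j$. Choose a chain that minimizes
\[
 \widehat\err(g_t)+\sum_{j=1}^t\pen_j(g_{j-1},g_j),
\]
and let $\widehat g$ be its last element.

\emph{An oracle inequality.} Apply \eqref{eq:bernstein} and both parts of
\eqref{eq:chernoff}, with $v=H_j$, to every pair in $\cG_{j-1}\times\cG_j$. The
total failure probability is at most $4\sum_{j\ge1}e^{-j-u}\le4e^{-u}$. On the
remaining event, every such pair satisfies
$\Delta\le2\widehat\Delta+2H_j/n$ and $\widehat\Delta\le2\Delta+H_j/n$, and
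hence
\begin{align*}
 \bigl|\err(g')-\err(g)-\widehat\err(g')+\widehat\err(g)\bigr|
 &\le\eta_j\Delta(g,g')+\frac{H_j}{\eta_jn}\\
 &\le\pen_j(g,g')\le4\eta_j\Delta(g,g')+\frac{5H_j}{\eta_jn}.
\end{align*}
All chains begin at $f$. Telescope along the chosen chain, use its minimality,
and then telescope along any other chain $(g_0,\ldots,g_t)$. This gives
\begin{equation}\label{eq:oracle}
 \err(\widehat g)\le\err(g_t)+\sum_{j=1}^t
 \Bigl(8\eta_j\Delta(g_{j-1},g_j)+\frac{10H_j}{\eta_jn}\Bigr).
\end{equation}
Taking $t=0$ proves (i).

\emph{Stopping the chain.} For (ii), choose $g_j\in\cG_j$ with
$\miss_h(g_j)\le\varepsilon_j$. Let $t$ be the first index with
$\err(g_t)\le\err(h)$, or $t=J$ if there is none. Put
$\gamma=\max\{0,\err(h)-\err(g_t)\}$. In either case,
\[
 \err(g_t)\le\err(h)-\gamma+\varepsilon_J.
\]
By \eqref{eq:identity}, $\Delta(g_j,h)\le2\varepsilon_j$ for $j<t$, and
$\Delta(g_t,h)\le2\varepsilon_t+\gamma$. So the $j$th link has length at most
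$4\varepsilon_{j-1}$, except that the last may be longer by $\gamma$. Since
$8\eta_j\le1$, this extra length adds at most $\gamma$ to \eqref{eq:oracle}.
Thus
\[
 \err(\widehat g)\le\err(h)+\varepsilon_J+\sum_{j=1}^J
 \Bigl(32\eta_j\varepsilon_{j-1}+\frac{10H_j}{\eta_jn}\Bigr).
\]
Substituting the value of $\eta_j$ proves (ii).
\end{proof}

\section{Application to full-label multi-instance learning}\label{sec:mil}

For $g:\cU\to\cY$, write $g^\star(u_1,\ldots,u_T)=(g(u_1),\ldots,g(u_T))$. For a
nonempty class $\cG\subseteq\cY^\cU$, put $\cG^\star=\{g^\star:g\in\cG\}$.
Examples are finite lists with their label lists, and a prediction is correct
only if every label is correct.

\begin{corollary}[Agnostic full-label learning]\label{cor:mil}
If $\DSdim(\cG)<\infty$, then Theorem~\ref{thm:multi} holds for $\cG^\star$
with the dimensions of $\cG$. If also $\Ndim(\cG)\ge2$, so does
Proposition~\ref{prop:lower}.
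\end{corollary}

\begin{proof}
Use the encoding of \cite[Section~6]{Li}. The environment stores the list.
After $t<T$ actions the next action is $g(u_{t+1})$, at all other states it is
$y_0$, and the rollout stops after $T$ actions. Each state either has a constant
label or evaluates $g$ at one point, so both dimensions of this next-action
class are at most those of $\cG$. The class $\cG^\star$ is a restriction of its
rollout class, and Theorem~\ref{thm:main} applies. Lists of length one give the
lower bound.
\end{proof}

\paragraph{The rule-valued question.}
The learner in Corollary~\ref{cor:mil} may inspect the whole list before
labeling it. Li \cite[Section~7]{Li} asked whether the DS rate is also attained
by a learner that outputs a local rule. Call a learner \emph{rule-valued} if it
returns an arbitrary function $\widehat g:\cU\to\cY$ and predicts with
$\widehat g^\star$. Related binary problems have positive answers
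\cite{Montasser,HS,ALM}. For general alphabets the answer is no, even without
noise.

\begin{theorem}[Rule-valued learning is not governed by DS dimension]
\label{thm:rule}
For every $m\ge2$ there is a finite class $\cG_m$, with $\DSdim(\cG_m)=1$ and
$2+2^{m(m+1)/2}$ labels, for which the following holds. If
$0<\varepsilon\le1/8$ and $n\le m/(16\varepsilon)$, then every rule-valued
learner using $n$ examples has error greater than $\varepsilon$ with
probability at least $1/7$ on some realizable distribution. Moreover, there is
a countable class of DS dimension one for which no sample size suffices to
reach error $1/8$ with probability greater than $6/7$.
\end{theorem}

The construction combines the correlations of Popescu and Rohrlich \cite{PR}
with the device of giving each hypothesis a private label \cite{DSBS,Pab24}.

\begin{proof}
\emph{Construction.} Let $\Omega$ be the set of pairs $\omega=(b,z)$, where
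$b\in\mathbb F_2^m$ and the bits $(z_{ij})_{i\ne j}$ satisfy
\[
 z_{ij}+z_{ji}=b_ib_j.
\]
Thus $|\Omega|=2^{m(m+1)/2}$. Write $z_i=(z_{ij})_{j\ne i}$. The labels are
$\{0,1\}\sqcup\Omega$. The instances are a dummy point, always labeled $0$, and
the triples $(i,a_0,a_1)$ with $i\in[m]$ and
$a_0,a_1\in\mathbb F_2^{[m]\setminus\{i\}}$. Let $\cG_m$ consist of the
functions
\[
 g_\omega(i,a_0,a_1)=
 \begin{cases}b_i&\text{if }a_{b_i}=z_i,\\ \omega&\text{otherwise.}\end{cases}
\]

\emph{Dimension.} The functions are not all equal, so $\DSdim(\cG_m)\ge1$.
Suppose two instances carry a $2$-pseudo-cube. Neither is the dummy, so write
them as $(i,a_0,a_1)$ and $(j,a_0',a_1')$. Every label in the pseudo-cube
occurs in at least two patterns, whereas only $g_\omega$ uses the label
$\omega$. So the pseudo-cube is $\{0,1\}^2$. If $i=j$, both labels equal $b_i$,
and the pattern $(0,1)$ cannot occur. If $i\ne j$, the pattern $(s,t)$ forces
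$a_s(j)+a_t'(i)=st$. Adding these four equations in $\mathbb F_2$ gives $0=1$.
Hence $\DSdim(\cG_m)=1$.

\emph{Lower bound.} Let $U_i(\omega)$ list, in lexicographic order, all
instances $(i,a_0,a_1)$ with $a_{b_i}=z_i$. This list and its labels depend only
on $(b_i,z_i)$. Choose $\omega$ uniformly. Give mass $8\varepsilon/m$ to each
$U_i(\omega)$, give the remaining mass to the list containing only the dummy,
and label by $g_\omega$.

Let $\sigma_i$ flip $b_i$ and add $b_j$ to $z_{ij}$ for every $j\ne i$. This is
an involution of $\Omega$ that preserves $(b_j,z_j)$ for all $j\ne i$. The
instance $(i,a_0,a_1)$ with $a_{b_i}=z_i(\omega)$ and
$a_{1+b_i}=z_i(\sigma_i\omega)$ lies in both $U_i(\omega)$ and
$U_i(\sigma_i\omega)$, with opposite labels. No local rule is correct on both
lists.

The $i$th list is absent from the sample with probability at least
$1-8\varepsilon n/m\ge1/2$. On that event the sample is the same under $\omega$
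and $\sigma_i\omega$, so the learner errs on the $i$th list with conditional
probability at least $1/2$. Its error on these $m$ lists therefore has mean at
least $2\varepsilon$, and is at most $8\varepsilon$. It exceeds $\varepsilon$
with probability at least $1/7$. The same then holds for some fixed $\omega$.

For the last claim, take the union of the classes $\cG_m$ over disjoint sets of
triples and private labels. Let $g_\omega$ output $\omega$ on the triples of
all other blocks. No pattern on triples from two different blocks is binary, so
the DS dimension is still one. The lower bound now applies for every $m$.
\end{proof}

\section{Discussion}

\paragraph{The roles of the two dimensions.}
The DS dimension determines how many examples are needed to find a short list
of plausible traces. The Natarajan dimension determines the cost of choosing
among them under noise. Only the second cost is multiplied by $L^*$.

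\paragraph{Scope.}
Our learner is improper, takes $\delta$ as an input, and is not claimed to be
efficient. Like Li's, it outputs a trace predictor. Theorem~\ref{thm:rule}
shows that insisting on a single local rule for general sequence lifts can cost
a factor of $\Omega(\sqrt{\log|\cY|})$. It does not decide whether a single
next-action rule, which sees the whole transcript so far, can attain the DS
rate.

\section{Conclusion}

At every noise level, the optimal worst-case rate for exact-trace learning is
that of multiclass learning of the next-action class, and
Theorem~\ref{thm:main} gives this rate up to a universal constant.
Partial-trace feedback, randomized comparators and efficient algorithms remain
outside the present analysis.

\appendix

\section{Leave-one-out tools}\label{app:tools}

\begin{proof}[Proof of Corollary~\ref{cor:oig}]
Because $\cC$ is hereditary, each $\cC|_{\mathbf x}$ has DS dimension at most
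$\dim\cC$. Fix a guessing strategy from Theorem~\ref{thm:oig} for each
$\mathbf x$. Given a sample and a test point, put all the points in a uniformly
random order $\mathbf x$, and let the strategy for $\mathbf x$ guess the missing
label. It guesses $y_0$ if the known labels have no completion in
$\cC|_{\mathbf x}$. Let $\sO_\cC$ output the label guessed with probability
greater than $1/2$, or $y_0$ if there is none. This rule is deterministic and
order-independent.

For $S\in\cC$, the experiment on $(S_{-i},x_i)$ amounts to permuting $S$
uniformly and hiding the label of $z_i$. So the probabilities of a wrong guess
sum to at most $\dim\cC$. Each error of $\sO_\cC$ contributes at least $1/2$ to
this sum.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:suffix}]
This is the two-martingale argument of \cite{ACSZ}. All sums run over
$m<t\le2m$. Let $\xi_t$ indicate that $z_t\in G$ and
$y_t\notin\sA(S_{t-1})(x_t)$. Put $r_t=\E[\xi_t\mid S_{t-1}]$ and
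$\Lambda_t=\Lambda_G(\sA,S_t)$.

We have $\E[e^{-\xi_t}\mid S_{t-1}]\le\exp(-(1-1/e)r_t)$. Iterating and applying
Markov's inequality gives, with probability at least $1-e^{-v}$,
\[
 (1-1/e)\sum_tr_t\le\sum_t\xi_t+v.
\]
Let $\mathcal R_t$ be the $\sigma$-field generated by the multiset of entries of
$S_t$ together with $z_{t+1},\ldots,z_{2m}$. These fields grow as $t$
decreases, and $\xi_t$ is $\mathcal R_{t-1}$-measurable. By symmetry,
$\E[\xi_t\mid\mathcal R_t]=\Lambda_t/t$, so
$\E[e^{\xi_t}\mid\mathcal R_t]\le\exp((e-1)\Lambda_t/t)$. Iterating backward
gives, with probability at least $1-e^{-v}$,
\[
 \sum_t\xi_t\le(e-1)\sum_t\Lambda_t/t+v\le(e-1)\max_t\Lambda_t+v.
\]
Together these give $\sum_tr_t\le4(\max_t\Lambda_t+v)$. A label omitted by the
suffix vote is omitted by at least half of the $m$ menus. So the probability in
the lemma is at most $(2/m)\sum_tr_t$.
\end{proof}

\section{The lower bound}\label{app:lower}

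\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Put $w=\log(1/(4\delta))\ge\frac12\log(1/\delta)$. It suffices to force each of
$\dDS/n$, $w/n$, $\sqrt{\alpha\dN/n}$ and $\sqrt{\alpha w/n}$ separately, up to
a constant and truncated at $1$. In each case we choose the distribution at
random, and then fix it by averaging.

\emph{Realizable terms.} Put $d=\dDS-1$. Slicing a maximal pseudo-cube gives
points $x_0,\ldots,x_d$ and patterns that are constant at $x_0$ and form a
pseudo-cube on the other points. Choose the target uniformly among these
patterns. Let $p=\min\{1,d/(2n)\}$. Give mass $p/d$ to each $x_i$ with $i\ge1$,
and the rest to $x_0$. Each such $x_i$ is unseen with probability at least
$1/2$, and is then mislabeled with conditional probability at least $1/2$. The
error on these points has mean at least $p/4$ and is at most $p$. So it is at
least $p/8$ with probability at least $1/7$.

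Next use two targets that agree at $x_0$ and differ at $x_1$. Give $x_1$ mass
$p=\min\{1/2,w/(2n)\}$, and the rest to $x_0$. The point $x_1$ is unseen with
probability at least $e^{-2pn}\ge4\delta$. So the error is at least $p$ with
probability at least $2\delta$.

\emph{Noisy terms.} Take $(d,a)=(\dN-1,1)$ or $(d,a)=(1,w)$. We must force
$\sqrt{\alpha ad/n}$. If $n\alpha<ad$, this is at most $ad/n$, which is already
covered. Otherwise put $\gamma=\frac12\sqrt{ad/(n\alpha)}\le\frac12$.

Take Natarajan-shattered points $x_0,\ldots,x_d$. Give $x_0$ mass $1-\alpha$ and
a fixed label from its pair. Give each other point mass $\alpha/d$, and its two
labels the probabilities $(1\pm\gamma)/2$. Choose the likelier labels
independently and uniformly. The class contains a Bayes predictor, so
$L^*\le\alpha$. Each $x_i$, $i\ge1$, at which the learner does not output the
likelier label adds at least $\gamma\alpha/d$ to the excess error.

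Switching one likelier label changes the law of the sample by Kullback--Leibler
divergence at most $3n\alpha\gamma^2/d=3a/4$. By the Bretagnolle--Huber
inequality, the two error probabilities of any test between two laws sum to at
least $\frac12e^{-\mathrm{KL}}$. So each likelier label is missed with
probability at least $\frac14e^{-3a/4}$. For $(d,a)=(1,w)$ this is at least
$\delta$. For $a=1$ it is at least $1/10$, so with probability at least $1/20$
the learner misses at least $d/20$ of these labels. In both cases the excess
error is at least $\gamma\alpha/20=\frac1{40}\sqrt{\alpha ad/n}$ with
probability at least $\delta$.
\end{proof}

\end{document}
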